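\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}\newcommand{\cT}{\mathcal T}\newcommand{\cB}{\mathcal B}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bZ}{\mathbf Z}\newcommand{\bSig}{\bm\Sigma}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
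\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Exact Limits of Linear Dimension Reduction\\ for Quadratic Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest error that can be reached when data from two Gaussian classes are projected on $d$ directions learned from the training set and then classified by an arbitrary rule. Each class has $n\asymp p$ training samples in dimension $p$ and a covariance matrix with $k$ randomly oriented spikes of size $\theta$, where $\sqrt p\lesssim k\ll p$. The case $k\asymp\sqrt p$ belongs to the regime in which Elkhalil et al.\ analyze regularized quadratic discriminant analysis (R-QDA). In that case, when $n\theta^2/p$ has a limit below one, no rule with $o(p)$ features beats a coin toss, although a bounded number would suffice if the covariances were known. We find the limiting optimal error for every $d$. The optimal directions are eigenvectors of the R-QDA quadratic form at an explicit negative value of the regularization parameter. For $k\gg\sqrt p$ we also follow the collapse of the required number of features through the threshold $n\theta^2=p$, with exact constants. It falls from order $(p/k)^2$ to order $(p/k)^{2/3}$ and then to order one, along a scaling function given by a cubic equation.
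\end{abstract}

\section{Introduction}
Quadratic discriminant analysis (QDA) is the Bayes rule for two Gaussian classes with known statistics. When the dimension $p$ is comparable to the training size, the sample covariances are too noisy to be used as they are. One can then regularize them, or first project the data on fewer directions. Elkhalil, Kammoun, Couillet, Al-Naffouri and Alouini \cite{source} computed the limiting error of the first remedy, R-QDA, when the two covariances differ substantially in $O(\sqrt p)$ directions. For the second remedy, their introduction leaves two questions open: which directions should be kept, and how many? Their growth regime suggests a large possible saving, since R-QDA works with all $p$ coordinates while the signal occupies only $O(\sqrt p)$ of them.

For known covariances the choice of features is classical and leads to generalized eigenvectors \cite{kadota,fukunaga}. Projections learned from data have been proposed for QDA in \cite{gaynanova,wangwang}. Rules based on principal components have been analyzed when the covariances have spikes strong enough to be seen in the sample spectrum \cite{sifaou,chentang}. These works study particular procedures. The lower bounds for QDA in \cite{caizhang,wangwuyao} place no constraint on the number of features, and those of \cite{brown,feldman} concern the number of stored bits in other models. In random matrix theory, the threshold at which a spike becomes visible and the overlap of the corresponding eigenvector are known for finite rank \cite{bbp,paul}, with extensions to growing rank \cite{ledoit,huang,bcsvh}. We know of no earlier determination of the best error over all learned projections, or of its behavior at the threshold.

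We answer both questions for classes with equal means and many randomly oriented spikes of equal size. Our results are the following.
\begin{itemize}
\item Below the threshold, we obtain the optimal error for every number of features, together with features that attain it. In the regime of \cite{source}, a positive fraction of the $p$ dimensions is needed to beat a coin toss. No asymptotically lossless reduction goes further than projecting on the span of the training set.
\item At and above the threshold, we show that class-wise principal components are optimal, and we obtain their error.
\item For $k\gg\sqrt p$, we give the number of features required for a prescribed error, with its exact constant, throughout the critical window.
\end{itemize}
Section \ref{sec:model} defines the problem, Section \ref{sec:main} states the results and Section \ref{sec:end} concludes. The proofs are in the appendices.

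\textbf{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed in decreasing order, and $\Phi$ is the standard normal distribution function. Limits are taken as $p\to\infty$. We write $a\ll b$ for $a/b\to0$, $a\sim b$ for $a/b\to1$, and w.h.p.\ for ``with probability tending to one''. Positive constants $c,C$ do not depend on $p$ and may change from line to line.

\section{Dimension Reduction for Binary Classification}\label{sec:model}
Two equally likely classes have laws $\cN(\mathbf 0,\bSig_i)$, $i\in\{0,1\}$. We observe $n$ independent samples from each, which form the columns of $\bX_i\in\mathbb R^{p\times n}$. R-QDA is built from the matrices
\[
\bH_i(\gamma)=(\bI+\gamma\widehat\bSig_i)^{-1},\qquad \widehat\bSig_i=\bX_i\bX_i^T/n,
\]
with $\gamma>0$. The quadratic part of its score is $\frac12\bx^T(\bH_1-\bH_0)\bx$.

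A \emph{rule with $d$ features} selects $\bW\in\mathbb R^{p\times d}$ with $\bW^T\bW=\bI_d$, as a measurable function of $\bX_0,\bX_1$ and an independent random seed. It then labels a new point $\bx$ by any measurable function of $\bW^T\bx$, the whole training set and the seed. The rule may know the parameters $\theta$ and $k$ below, and its computation is unrestricted.

\begin{assumption}[Data scaling]\label{as1}
$\alpha=n/p\to\alpha_\infty\in(0,\infty)$.
\end{assumption}
\begin{assumption}[Covariance model]
$\bSig_i=\bI+\theta\bP_i$, where $\theta>0$ is fixed and $\bP_0,\bP_1$ are independent uniformly distributed orthogonal projectors of rank $k$.
\end{assumption}
\begin{assumption}[Rank scaling]\label{as3}
$\beta=k/p\to0$ and $\liminf k/\sqrt p>0$.
\end{assumption}
These assumptions are in force throughout. For $k\asymp\sqrt p$ they give an instance of Assumptions 5--8 of \cite{source}. Let $\epsilon^\star(d)$ be the infimum, over rules with $d$ features, of the misclassification probability. This probability includes the average over $\bP_0,\bP_1$, so $\epsilon^\star(d)$ also bounds the worst-case error from below.

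For positive semidefinite $\bA,\bB$, let $\cB(\bA,\bB)$ be the Bayes error between the equally likely laws $\cN(\mathbf 0,\bI+\bA)$ and $\cN(\mathbf 0,\bI+\bB)$. Define
\begin{equation}\label{eq:ed}
e_d(a)=\min_{0\le j\le d}\cB\big(a\diag(\bI_j,\mathbf 0),\,a\diag(\mathbf 0,\bI_{d-j})\big).
\end{equation}
Lemma \ref{lem:gauss} below shows that $e_d(a)=\Phi(-a\sqrt{d/8})+o(1)$ when $a\to0$ with $da^2$ bounded. If the covariances were known, a fixed number $d$ of features would give the limiting error $e_d(\theta)$, which tends to zero as $d$ grows.

\section{Main Results}\label{sec:main}
The distance to the threshold and the width of the critical window are measured by
\[
\delta=\theta\sqrt\alpha-1\to\delta_\infty,\qquad \eta=\left(\frac{(1+\theta)^2k}{2p}\right)^{1/3}.
\]
Let $\omega\in(0,1)$ be the maximizer of the strictly concave function
\begin{equation}\label{eq:phi}
\phi(r)=\sqrt{\alpha(1+\theta r)}+\sqrt{\beta(1+\theta)r}+\sqrt{(1-\beta)(1-r)},\qquad 0\le r\le1 .
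\end{equation}
It will measure how well a learned direction can be aligned with the spikes.

\begin{proposition}\label{prop:omega}
Let $h(x)$ be the positive solution of $h-h^{-1/2}=x$, which is a root of $h(h-x)^2=1$. Then
\[
\omega\sim\frac{(1+\theta)\beta}{\delta^2}\ \text{ if }\ \frac\delta\eta\to-\infty,\qquad
\omega\sim\frac{2\eta}{1+\theta}\,h\Big(\frac\delta\eta\Big)\ \text{ if }\ \delta_\infty=0,\qquad
\omega\to\frac{\alpha_\infty\theta^2-1}{\alpha_\infty\theta^2+\theta}\ \text{ if }\ \delta_\infty>0 .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:prelim}.
\end{proof}

\subsection{Optimal Performance below the Threshold}
Suppose that $\delta<0$, and define
\begin{equation}\label{eq:M}
\gamma^\star=-\frac{\alpha\theta}{(1+\theta)(1+\alpha\theta)},\qquad
\bM_i=\frac{\theta}{1+\alpha\theta}\,\bH_i(\gamma^\star).
\end{equation}
When $\delta_\infty<0$, let $\nu$ be the law of $\big(\alpha_\infty+\theta^{-1}-\lambda/(1+\theta)\big)^{-1}$, where $\lambda$ follows the Marchenko--Pastur law with mean and variance $\alpha_\infty$. This is the limiting spectral law of $\bM_i$. Let $\mu$ be the free additive convolution of $\nu$ with its reflection about zero, and put
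\[
\Lambda(t)=\inf\big\{y\ge0:\ \mu([-y,y])\ge1-t\big\},\qquad 0\le t\le1 .
\]
Thus $\Lambda$ is nonincreasing, and $\Lambda(0)$ is the right end of the support of $\mu$.

\begin{theorem}\label{thm:sub}
If $\delta_\infty<0$, then uniformly in $1\le d\le p$,
\[
\epsilon^\star(d)-\Phi\left(-\sqrt{\frac{k^2}{8p}\int_0^{d/p}\Lambda(t)^2\,dt}\,\right)\to0 .
\]
Moreover, if $d=O(p^2/k^2)$, the best error available with any given choice of features $\bW$ is
\begin{equation}\label{eq:anyW}
\E\,\Phi\Big(-\frac{\beta}{\sqrt8}\,\|\bW^T(\bM_0-\bM_1)\bW\|_F\Big)+o(1).
\end{equation}
It is attained by QDA with the covariances $\bI_d+\beta\bW^T\bM_i\bW$. Asymptotically optimal features are the $d$ eigenvectors of $\bH_0(\gamma^\star)-\bH_1(\gamma^\star)$ whose eigenvalues are largest in absolute value.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sub}.
\end{proof}

\begin{remark}
Below the threshold no sample eigenvalue leaves the bulk. Classification remains possible because a great many directions each carry a difference in variance of order $k/p$. This is why the number of features cannot be small.
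\end{remark}

\subsection{Optimal Performance at and above the Threshold}
We first identify the best alignment that any learned subspace can have with the spikes.

\begin{proposition}\label{prop:overlap}
Suppose that $\delta/\eta$ is bounded below and $d\ll k\omega$.
\begin{enumerate}
\item[(i)] Every rule with $d$ features satisfies $\|\bW^T\bP_i\bW\|\le(1+o_P(1))\,\omega$.
\item[(ii)] If $\bW$ consists of the $d$ leading eigenvectors of $\widehat\bSig_i$, then $\|\bW^T\bP_i\bW-\omega\bI_d\|=o_P(\omega)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:overlap}.
\end{proof}

\begin{theorem}\label{thm:crit}
Suppose that $\delta_\infty\ge0$ and $k/\sqrt p+|\delta|/\eta\to\infty$. Then, uniformly in $1\le d\le p$,
\[
\epsilon^\star(d)-e_d(\theta\omega)\to0 .
\]
When $\delta/\eta$ is bounded below, this error is attained with leading eigenvectors of $\widehat\bSig_0$ and $\widehat\bSig_1$ as features.
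\end{theorem}
\begin{proof}
See Appendix \ref{app:crit}.
\end{proof}
The cost of learning the features is thus to replace $\theta$ by $\theta\omega$. The second hypothesis holds whenever $\delta_\infty>0$ or $k\gg\sqrt p$.

\begin{corollary}\label{cor}
Suppose that $k\gg\sqrt p$. Fix $\epsilon\in(0,\frac12)$, and let $d^\star$ be the least $d$ with $\epsilon^\star(d)\le\epsilon$. Then $d^\star=O(1)$ if $\delta_\infty>0$, and
\[
d^\star\sim\frac{8\,\Phi^{-1}(\epsilon)^2}{\Lambda(0)^2}\,\frac{p^2}{k^2}\quad\text{if }\delta_\infty<0,
\qquad
d^\star\sim\frac{2(1+\theta)^2\,\Phi^{-1}(\epsilon)^2}{\theta^2\,\eta^2\,h(\delta/\eta)^2}\quad\text{if }\delta_\infty=0 .
\]
\end{corollary}
\begin{proof}
For $d=O(p^2/k^2)=o(p)$, the integral in Theorem \ref{thm:sub} is equivalent to $\Lambda(0)^2d/p$. If $\delta_\infty=0$, then $\omega\to0$, and Theorem \ref{thm:crit} gives $\epsilon^\star(d)=\Phi(-\theta\omega\sqrt{d/8})+o(1)$ for $d=O(\omega^{-2})$. If $\delta_\infty>0$, then $\omega$ has a positive limit. We conclude with Proposition \ref{prop:omega} and the monotonicity of $\epsilon^\star$.
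\end{proof}

\subsection{Some Special Cases}
a) \emph{The regime of \cite{source}.} Let $k/\sqrt p\to\kappa<\infty$, $\delta_\infty<0$ and $d/p\to\rho$. Then
\[
\epsilon^\star(d)\to\Phi\Big(-\kappa\sqrt{\tfrac18\textstyle\int_0^\rho\Lambda^2}\Big),
\]
which equals $\frac12$ for $\rho=0$. Equation \eqref{eq:mp} below and its derivative show that $\nu$ has mean $\theta$ and variance $V=\alpha_\infty\theta^4/(1-\alpha_\infty\theta^2)$. The limit for $\rho=1$ is therefore $\Phi(-\kappa\sqrt V/2)$, which is arbitrarily small for large $\kappa$. A free convolution has an atom at $a+b$ exactly when its factors have atoms at $a$ and $b$ of total mass above one, and the mass of that atom is the excess \cite{bv}. Hence $\mu(\{0\})=(1-2\alpha_\infty)_+$. The limiting error thus decreases strictly until $\rho=\min(1,2\alpha_\infty)$, which corresponds to the span of the training set.

b) \emph{The same regime at the threshold.} Theorem \ref{thm:crit} leaves out the case $k\asymp\sqrt p$, $\delta=O(\eta)$. However, Corollary \ref{cor} holds along every sequence with $k/\sqrt p\to\infty$. By a diagonal argument, its second formula is then correct for $k\sim\kappa\sqrt p$ up to a factor that tends to one as $\kappa\to\infty$. For large fixed $\kappa$, the required number of features therefore has order $p$ below the threshold, $p^{1/3}$ when $n=p/\theta^2+O(p^{5/6})$, and $1$ above the threshold.

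c) \emph{Principal components below the threshold.} Let $\delta_\infty<0$ and $k\gg\sqrt p$, and keep the $d=o(p)$ leading eigenvectors of $\widehat\bSig_0$. Up to errors $o_P(\sqrt d)$ in Frobenius norm, $\bW^T\bM_0\bW=\theta(1+\theta)\delta_\infty^{-2}\bI_d$ and, by independence, $\bW^T\bM_1\bW=\theta\bI_d$. By \eqref{eq:anyW}, the constant $\Lambda(0)$ in Corollary \ref{cor} is replaced by $\Lambda_{\rm pc}=\theta(1+\theta)\delta_\infty^{-2}-\theta$. Applying $\bM_0-\bM_1$ to the leading eigenvector gives $\Lambda(0)^2\ge\Lambda_{\rm pc}^2+V$, so these features are strictly suboptimal.

d) \emph{Colored background.} By a linear change of variables, $\epsilon^\star(d)$ is unchanged for the covariances $\bSig^{1/2}(\bI+\theta\bP_i)\bSig^{1/2}$ with $\bSig\succ0$ known. The lower bounds remain valid when $\bSig$ or the common mean is unknown.

\section{Concluding Remarks}\label{sec:end}
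A covariance difference of rank $O(\sqrt p)$ does not by itself allow R-QDA to be replaced by a low-dimensional classifier. What matters is whether the spikes can be seen in the sample. If they cannot, order $p$ features are necessary, and the best ones come from the resolvents that R-QDA already uses, evaluated at a negative parameter. If they can, a few principal components are enough. We have not determined the exact constant inside the critical window when $k/\sqrt p$ stays bounded. Unequal spike sizes and unequal means also remain to be treated.

\appendices
\section{Preliminaries}\label{app:prelim}
\subsection{Notations and known results}
We drop the class index when only one class is involved. Write $\bX=\bSig^{1/2}\bZ$ with $\bZ$ standard Gaussian, and set
\[
\bS=\bX\bX^T/p,\qquad \bS^\circ=\bZ\bZ^T/p,\qquad q=\frac{\theta}{1+\theta},\qquad\lambda_+=(1+\sqrt\alpha)^2 .
\]
Since $\bX^T\bX\succeq\bZ^T\bZ$, we have $\lambda_j(\bS)\ge\lambda_j(\bS^\circ)$ for all $j$. Let $\bv_1$ be a leading unit eigenvector of $\bS$. Let $\cT$ be the $\sigma$-field generated by both training sets and the seed. Given $\cT$, the two projectors are independent, and $\bP$ has density proportional to
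\begin{equation}\label{eq:post}
\exp\big(\tfrac{pq}{2}\tr\bS\bP\big)
\end{equation}
with respect to the uniform law, because $\bSig^{-1}=\bI-q\bP$. Assumption \ref{as3} gives $\eta\ge cp^{-1/6}$. We pass to subsequences whenever convenient.

For $s>\lambda_+$, let $m(s)$ be the smaller solution in $(0,1)$ of
\begin{equation}\label{eq:mp}
\frac1m+\frac{\alpha}{1-m}=s .
\end{equation}
It is decreasing, and $|m'(s)|\asymp(s-\lambda_+)^{-1/2}$ for bounded $s$. We use three published facts.
\begin{enumerate}
\item[(F1)] \cite[Theorems 2.5, 2.10 and Remark 2.7]{bekyy} Fix $\varepsilon>0$. If $p^{-1/2}\le s-\lambda_+\le C$, then w.h.p.
\[
\big|\tfrac1p\tr(s\bI-\bS^\circ)^{-1}-m(s)\big|\le p^{\varepsilon-1/2}(s-\lambda_+)^{-1/4}.
\]
If $p^{1/3}\le N\ll p$, then w.h.p.\ $\lambda_N(\bS^\circ)\ge\lambda_+-C(N/p)^{2/3}$.
\item[(F2)] \cite{cm} Say that symmetric random matrices converge strongly to a compactly supported law if, in probability, their spectral laws converge to it and the largest distance from an eigenvalue to its support tends to zero. If two independent orthogonally invariant sequences converge strongly, then their sum converges strongly to the free additive convolution of the limits.
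\item[(F3)] \cite{ds} $\bS^\circ$ converges strongly to the Marchenko--Pastur law, and its extreme nonzero eigenvalues tend to $(1\pm\sqrt{\alpha_\infty})^2$.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:omega}}
The function $\phi$ converges uniformly to $\sqrt{\alpha_\infty(1+\theta r)}+\sqrt{1-r}$. The unique maximizer of this limit is the stated value if $\delta_\infty>0$, and is $0$ otherwise. In the latter case $\omega\to0$, and $\phi'(\omega)=0$ reads
\[
\sqrt{\frac{(1+\theta)\beta}{\omega}}=\sqrt{\frac{1-\beta}{1-\omega}}-\frac{1+\delta}{\sqrt{1+\theta\omega}}
=\frac{1+\theta}2\,\omega-\delta+O(\beta+\omega^2+|\delta|\omega).
\]
This settles the case $\delta_\infty<0$. If $\delta_\infty=0$, put $y=(1+\theta)\omega/(2\eta)$. The equation becomes $(1+o(1))y-(1+o(1))y^{-1/2}=\delta/\eta$. Both $y$ and $-y^{-1/2}$ are increasing, so $y\sim h(\delta/\eta)$. Finally, $h(x)\sim x^{-2}$ as $x\to-\infty$. \hfill$\square$

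We also record that $\phi''\le-1/5$ for large $p$, because of the last term in \eqref{eq:phi}. Hence
\begin{equation}\label{eq:concave}
\phi(r)\le\phi(\omega)-(r-\omega)^2/10 .
\end{equation}

\subsection{Three lemmas}
\begin{lemma}\label{lem:gauss}
Let $\bA,\bB\succeq0$ be $d\times d$ matrices.
\begin{enumerate}
\item[(a)] The total variation distance between $\cN(\mathbf 0,\bI+\bA)$ and $\cN(\mathbf 0,\bI+\bB)$ is at most $2\|\bA-\bB\|_F$.
\item[(b)] If $\|\bA\|+\|\bB\|\to0$ and $\|\bA-\bB\|_F=O(1)$, then $\cB(\bA,\bB)=\Phi(-\|\bA-\bB\|_F/\sqrt8)+o(1)$.
\item[(c)] If $\bA,\bB\preceq a\bI$, then $\cB(\bA,\bB)\ge e_d(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a linear change of variables the two laws are $\bigotimes_j\cN(0,1+t_j)$ and $\cN(\mathbf 0,\bI)$, where the $t_j$ are the eigenvalues of $(\bI+\bB)^{-1/2}(\bA-\bB)(\bI+\bB)^{-1/2}$. In particular $\sum t_j^2\le\|\bA-\bB\|_F^2$.

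For (a) we may assume $|t_j|\le\frac12$. The Kullback--Leibler divergence is then at most $\frac12\sum t_j^2$, and Pinsker's inequality applies.

For (b), assume $\|\bA-\bB\|_F^2\to2v$, with $v>0$ in view of (a). Then $\sum t_j^2\to2v$ and $\max|t_j|\to0$. By Lyapunov's theorem, the log-likelihood ratio $\frac12\sum[t_jy_j^2/(1+t_j)-\log(1+t_j)]$ tends in law to $\cN(\pm v/2,v)$ under the two hypotheses. The error tends to $\Phi(-\sqrt v/2)$.

For (c), each variance ratio $1+t_j$ lies between $(1+a)^{-1}$ and $1+a$. A pair of centered normal laws with such a ratio is obtained from a pair with one of the two extreme ratios by scaling and adding independent Gaussian noise. This cannot decrease the Bayes error.
\end{proof}

\begin{lemma}\label{lem:best}
For every $\cT$-measurable unit vector $\bu$ and every $\tau\ge0$,
\[
\E\big[e^{\tau\|\bP\bu\|^2}\,\big|\,\cT\big]\le\E\big[e^{\tau\|\bP\bv_1\|^2}\,\big|\,\cT\big].
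\]
In particular, $\|\E[\bP|\cT]\|=\E[\|\bP\bv_1\|^2|\cT]$.
\end{lemma}
\begin{proof}
Let $F(\bA)=\int e^{\tr\bA\bP}d\bP$, with $d\bP$ the uniform law. This function is convex and orthogonally invariant, so it is a Schur-convex function of the eigenvalues of $\bA$. Take $\bA=\frac{pq}2\bS$. By \eqref{eq:post}, the left-hand side is $F(\bA+\tau\bu\bu^T)/F(\bA)$. By Ky Fan's inequality \cite{moa}, the spectrum of $\bA+\tau\bu\bu^T$ is majorized by $(\lambda_1(\bA)+\tau,\lambda_2(\bA),\dots,\lambda_p(\bA))$, which is the spectrum of $\bA+\tau\bv_1\bv_1^T$. This proves the inequality. Differentiating at $\tau=0$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:slepian}
For every nonempty closed $J\subset[0,1]$ and $t>0$,
\[
\Prob\Big(\max_{\|\bu\|=1,\ \|\bP\bu\|^2\in J}\|\bX^T\bu\|>\sqrt p\,\big(\max_J\phi+t\big)\Big)\le6e^{-cpt^2}.
\]
\end{lemma}
\begin{proof}
We fix $\bP$ and use Gordon's comparison \cite{gordon}. For $\by=\bSig^{1/2}\bu$ and unit $\bw\in\mathbb R^n$, consider the processes
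\[
\by^T\bZ\bw+g_0\|\by\|\qquad\text{and}\qquad\|\by\|\,\bg_1^T\bw+\bg_2^T\by,
\]
where $g_0,\bg_1,\bg_2$ are standard Gaussian and independent of each other and of $\bZ$. Their variances agree. The covariance of the first exceeds that of the second by $(\|\by\|\|\by'\|-\by^T\by')(1-\bw^T\bw')\ge0$. By Slepian's lemma and $\Prob(g_0\ge0)=\frac12$, the probability in the statement is at most twice the corresponding probability for the second process. With $r=\|\bP\bu\|^2$, that process is at most
\[
\sqrt{1+\theta r}\,\|\bg_1\|+\sqrt{(1+\theta)r}\,\|\bP\bg_2\|+\sqrt{1-r}\,\|(\bI-\bP)\bg_2\| .
\]
The three norms exceed $\sqrt n$, $\sqrt k$ and $\sqrt{p-k}$ by more than $s$ with probability at most $e^{-s^2/2}$ each. Take $s=t\sqrt p/(3\sqrt{1+\theta})$.
\end{proof}

\subsection{Reduction to bounded $d\omega^2$}
It suffices to prove Theorems \ref{thm:sub} and \ref{thm:crit} along sequences with $d\omega^2=O(1)$. Indeed, $\epsilon^\star$ and both claimed approximations are nonincreasing in $d$. If $d\omega^2\to\infty$, compare $d$ with $d'=\lceil K\omega^{-2}\rceil$ for a large constant $K$. Chebyshev's inequality for the squared norm gives $e_{d'}(\theta\omega)\le C/K$. In Theorem \ref{thm:sub} we have $\omega\asymp\beta$, so $\frac{k^2}p\int_0^{d'/p}\Lambda^2\ge\beta^2d'\int_0^1\Lambda^2\ge cK$. In either case, both terms of the difference tend to zero.

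\section{Proof of Theorem \ref{thm:sub}}\label{app:sub}
A test point involves only one random direction of the spike subspace. We reveal the other $k-1$ directions, which leaves a Gaussian vector conditioned on its length. This Gaussian representation, and the treatment of one column at a time, are familiar from the study of spherical integrals \cite{gm,kw}. We first show that the conditioning is invisible through the noise.

\begin{lemma}\label{lem:sphere}
Consider sequences of matrices $\bC\succeq0$ and $\bL$ with $\tr\bC=1$, $\|\bC\|\ll\|\bC\|_F$ and $\|\bL\bC\bL^T\|_F=O(1)$. Let $\bg$ and $\bm\xi$ be independent with laws $\cN(\mathbf 0,\bC)$ and $\cN(\mathbf 0,\bI)$, and let $\by=\bm\xi+\bL\bg$. Conditioning on $\|\bg\|=1$ changes the law of $\by$ by $o(1)$ in total variation.
\end{lemma}
\begin{proof}
Given $\by$, the vector $\bg$ has law $\cN(\mathbf m,\bC')$ with $\bC'=\bC-\bK$. Here $\mathbf m$ has law $\cN(\mathbf 0,\bK)$, and
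\[
\bK=\bC\bL^T(\bI+\bL\bC\bL^T)^{-1}\bL\bC,\qquad \|\bK\|_F\le\|\bC\|\,\|\bL\bC\bL^T\|_F\ll\|\bC\|_F .
\]
Put $T=(\|\bg\|^2-1)/\|\bC\|_F$ and $\bg'=\bg-\mathbf m$. Then
\[
\|\bg\|^2-1=(\|\mathbf m\|^2-\tr\bK)+2\mathbf m^T\bg'+(\|\bg'\|^2-\tr\bC').
\]
The first two terms have second moments $2\|\bK\|_F^2$ and $4\tr\bK\bC'$, both $o(\|\bC\|_F^2)$. The third is independent of $\by$, and $\|\bC'\|\ll\|\bC'\|_F\sim\|\bC\|_F$. By Lyapunov's theorem, $\E[e^{itT}|\by]\to e^{-t^2}$ in probability for each $t$.

Let $b_j=\lambda_j(\bC')^2/\|\bC\|_F^2$. For large $p$ we have $b_j\le\frac18$ and $\sum b_j\ge\frac12$. By concavity, $\log(1+4t^2b_j)\ge8b_j\log(1+t^2/2)$, and so
\[
|\E[e^{itT}|\by]|\le\prod_j(1+4t^2b_j)^{-1/4}\le(1+t^2/2)^{-1}.
\]
By Fourier inversion and dominated convergence, the continuous conditional density of $T$ satisfies $f(0|\by)\to(4\pi)^{-1/2}$ in $L^1$. The law of $\by$ given $T=0$ has density $f(0|\by)/\E f(0|\by)$ with respect to the law of $\by$, and this tends to $1$ in $L^1$.
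\end{proof}

The next lemma allows $\delta\to0$, as Appendix \ref{app:crit} requires. Put
\[
z=(1+\theta)(\alpha+1/\theta)=\lambda_++\delta^2/\theta .
\]
Then \eqref{eq:M} reads $\bM=(1+\theta)(z\bI-\bS)^{-1}$. For $\delta<0$ we have $q<1/(1+\sqrt\alpha)$, so $m(z)=q$.

\begin{lemma}\label{lem:predict}
Suppose that $\delta/\eta\to-\infty$ and $d\omega^2=O(1)$. There are a $\sigma$-field $\mathcal G\supset\cT$, independent of the test label, and $\mathcal G$-measurable matrices $\bM_0',\bM_1'$, each built from its own class only, with the following properties.
\begin{enumerate}
\item[(a)] W.h.p., $\beta\|\bM\|\le(1+o(1))\theta\omega$, and
\[
0\preceq\bM'\preceq\bM,\qquad\operatorname{rank}(\bM-\bM')<k,\qquad\bM-\bM'\preceq C\,\bM\bP\bM,\qquad\tr\bM'\le Cp .
\]
\item[(b)] For every rule, and $\bx$ from class $i$, the law of $\bW^T\bx$ given $\mathcal G$ is within $o_P(1)$ of $\cN(\mathbf 0,\bI_d+\beta\bW^T\bM_i'\bW)$ in total variation.
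\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bP=\bu\bu^T+\bU\bU^T$, where $[\bu,\bU]$ is a uniform orthonormal $k$-frame. Given $\bP$ and $\cT$, the vector $\bu$ is uniform on the unit sphere of the range of $\bP$. A test point can therefore be generated as
\[
\bx=\bm\xi+\sqrt{\theta R}\,\bu,
\]
with $\bm\xi$ standard Gaussian and $R$ a $\chi^2_k$ variable, independent of each other and of the rest. Let $\mathcal G$ be generated by $\cT$ and the pairs $(\bU,R)$ of both classes. Let $\bS'$ be the compression of $\bS$ to the orthogonal complement of the columns of $\bU$. Resolvents of $\bS'$ are taken on this subspace and extended by zero. Define $\bM'=(1+\theta)(z\bI-\bS')^{-1}$.

\emph{Step 1: the spectrum.} Using $\sqrt{1+x}\le1+x/2$ in \eqref{eq:phi},
\[
\phi(r)\le1+\sqrt\alpha+\frac{\delta r}2+\sqrt{(1+\theta)\beta r}\le1+\sqrt\alpha+\frac{(1+\theta)\beta}{2|\delta|}.
\]
Both $\beta/|\delta|$ and $p^{-1/2}$ are $o(\delta^2)$. Lemma \ref{lem:slepian} with $J=[0,1]$ thus gives
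\begin{equation}\label{eq:top}
\|\bS\|\le\lambda_++o(\delta^2)\qquad\text{w.h.p.}
\end{equation}
Hence $\beta\|\bM\|\le(1+o(1))\beta\theta(1+\theta)/\delta^2=(1+o(1))\theta\omega$. Block inversion gives
\[
\bM-\bM'=\bM\bU(\bU^T\bM\bU)^{-1}\bU^T\bM .
\]
Since $\bM\succeq(1+\theta)z^{-1}\bI$ and $\bU\bU^T\preceq\bP$, this proves (a) except for the trace bound.

Fix $t>0$ and let $s=\lambda_++t\delta^2$. The matrices $\bS'$ and $\bS^\circ$ have the same compression to the kernel of $\bP$, and both have norm at most $\|\bS\|$. By interlacing, the traces of their resolvents at $s$ differ by at most $(k+1)/(s-\|\bS\|)=o(p|\delta|)$. By (F1) and $|\delta|\gg p^{-1/6}$,
\begin{equation}\label{eq:trace}
\tfrac1p\tr(s\bI-\bS')^{-1}=m(s)+o_P(|\delta|).
\end{equation}
Taking $s=z$ completes (a).

\emph{Step 2: the law of $\bu$.} Let $z'>\|\bS'\|$ be the unique solution of $\tr(z'\bI-\bS')^{-1}=pq$, and put $\bC=(pq)^{-1}(z'\bI-\bS')^{-1}$, so that $\tr\bC=1$. Given $\mathcal G$, the vector $\bu$ has density proportional to $\exp(\frac{pq}2\bu^T\bS'\bu)$ on the unit sphere orthogonal to $\bU$. This is the law $\cN(\mathbf 0,\bC)$ conditioned on unit length.

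For fixed $t\ne1/\theta$, the difference $m(s)-q$ has the sign of $z-s$ and has order $|\delta|$. Applying \eqref{eq:trace} on both sides of $z$ gives $z'=z+o_P(\delta^2)$. Together with \eqref{eq:top} and $R/k\to1$ in probability, this yields
\[
\|\bC\|=O_P\big(1/(p\delta^2)\big),\qquad\|\theta R\,\bC-\beta\bM'\|=o_P(\omega).
\]
Since $\|\bC\|_F\ge p^{-1/2}$, we have $\|\bC\|/\|\bC\|_F=o_P(1)$. With $\bL=\sqrt{\theta R}\,\bW^T$, we also have $\|\bL\bC\bL^T\|_F=O_P(\omega\sqrt d)=O_P(1)$. Lemma \ref{lem:sphere}, applied given $\mathcal G$, shows that the law of $\bW^T\bx$ is within $o_P(1)$ of $\cN(\mathbf 0,\bI+\bL\bC\bL^T)$. Finally, $\|\bL\bC\bL^T-\beta\bW^T\bM'\bW\|_F=o_P(\omega\sqrt d)$, and Lemma \ref{lem:gauss}(a) gives (b).
\end{proof}

We now prove the theorem. Here $\delta_\infty<0$, $\omega\asymp\beta$, $d\beta^2=O(1)$, and $\|\bM\|\le C$ w.h.p.

First we show that the revealed directions have a negligible effect. By (F3), $\|\bX^T\bv_1\|/\sqrt p\ge1+\sqrt\alpha-o_P(1)=\phi(\omega)-o_P(1)$. Lemma \ref{lem:slepian} with $J=[\varepsilon,1]$ and \eqref{eq:concave} then give $\|\bP\bv_1\|=o_P(1)$. By Lemma \ref{lem:best}, $\|\E[\bP|\cT]\|=o_P(1)$. Since $\bM\bW$ is $\cT$-measurable, Lemma \ref{lem:predict}(a) and Markov's inequality given $\cT$ yield, w.h.p.,
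\[
\beta^2\|\bW^T(\bM-\bM')\bW\|_F^2\le C\beta^2\tr(\bW^T\bM\bP\bM\bW)=o_P(d\beta^2)=o_P(1).
\]
Thus $\bM_i'$ may be replaced by $\bM_i$ in Lemma \ref{lem:predict}(b). The resulting Gaussian laws are $\cT$-measurable. The Bayes test between them is therefore available to the rule, and no test based on $\bW^T\bx$ and $\cT$ does better by more than $o(1)$. Lemma \ref{lem:gauss}(b) gives \eqref{eq:anyW}.

It remains to optimize over $\bW$. Compression does not increase singular values, so
\[
\max_\bW\|\bW^T(\bM_0-\bM_1)\bW\|_F^2=\sum_{j\le d}\sigma_j(\bM_0-\bM_1)^2,
\]
with the maximum attained by the stated eigenvectors. The matrices $\bS$ and $\bS^\circ$ have equal rank and differ by a matrix of rank at most $2k$. By (F3), \eqref{eq:top} and $\lambda_j(\bS)\ge\lambda_j(\bS^\circ)$, the matrix $\bS$ converges strongly to the Marchenko--Pastur law. So $\bM_i$ converges strongly to $\nu$, and by (F2), $\bM_0-\bM_1$ converges strongly to $\mu$. Consequently
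\[
\frac1d\sum_{j\le d}\sigma_j(\bM_0-\bM_1)^2=\frac pd\int_0^{d/p}\Lambda(t)^2dt+o_P(1).
\]
When $d/p$ has a positive limit, this follows from convergence of the spectral law. When $d/p\to0$, convergence of the norm shows in addition that both sides tend to $\Lambda(0)^2$. Substituting in \eqref{eq:anyW} finishes the proof. \hfill$\square$

\section{Proof of Proposition \ref{prop:overlap}}\label{app:overlap}
By Proposition \ref{prop:omega} we have $\omega\ge c\eta$. Hence $\beta\le C\omega^3$ and $p\omega^4\ge ck\omega\gg d$.

\subsection{The leading singular values}
We claim that
\begin{equation}\label{eq:sd}
\sigma_d(\bX)\ge\sqrt p\,\big(\phi(\omega)-o(\omega^2)\big)\qquad\text{w.h.p.}
\end{equation}
We use a two-block version of the bidiagonalization of a Gaussian matrix \cite{silverstein}. In a basis adapted to $\bP$, the matrix $\bX$ has row blocks $\sqrt{1+\theta}\,\bZ_1$ and $\bZ_2$, with $k$ and $p-k$ rows. Choose an integer $\ell$ with $d/\omega\ll\ell\ll k$, and fix a unit vector $\bw_1\in\mathbb R^n$. For $j=1,\dots,\ell$, define in turn:
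\begin{itemize}
\item $\ba_j$, the normalized component of $\bZ_1\bw_j$ orthogonal to $\ba_1,\dots,\ba_{j-1}$;
\item $\bb_j$, the normalized component of $\bZ_2\bw_j$ orthogonal to $\bb_1,\dots,\bb_{j-1}$;
\item $\bu_j=(\sqrt\omega\,\ba_j,\sqrt{1-\omega}\,\bb_j)\in\mathbb R^p$;
\item $\bw_{j+1}$, the normalized component of $\bX^T\bu_j$ orthogonal to $\bw_1,\dots,\bw_j$.
\end{itemize}
The families $(\bu_j)$ and $(\bw_j)$ are orthonormal. For $l<j$, the vectors $\bZ_1\bw_l$ and $\bZ_2\bw_l$ are orthogonal to $\ba_j$ and $\bb_j$ respectively. For $l>j+1$, the vector $\bw_l$ is orthogonal to $\bX^T\bu_j$. So the $\ell\times(\ell+1)$ matrix $(\bu_j^T\bX\bw_l)$ is bidiagonal.

Condition on $\bZ_1\bw_l$, $\bZ_2\bw_l$, $\bZ_1^T\ba_l$ and $\bZ_2^T\bb_l$ for $l<j$. This determines $\bw_j$. By induction, the compressions of $\bZ_1$ and $\bZ_2$ to the orthogonal complements of the $\ba_l,\bb_l,\bw_l$ with $l<j$ are still independent standard Gaussian matrices. Revealing first their columns along $\bw_j$, and then their rows along $\ba_j$ and $\bb_j$, gives
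\[
\bu_j^T\bX\bw_j=\sqrt{(1+\theta)\omega}\,\chi_{k-j+1}+\sqrt{1-\omega}\,\chi_{p-k-j+1},\qquad
\bu_j^T\bX\bw_{j+1}=\sqrt{1+\theta\omega}\,\chi_{n-j},
\]
where $\chi_N$ denotes a chi variable with $N$ degrees of freedom. Put
\[
A=\sqrt{\beta(1+\theta)\omega}+\sqrt{(1-\beta)(1-\omega)},\qquad B=\sqrt{\alpha(1+\theta\omega)},
\]
so that $A+B=\phi(\omega)$. By Gaussian concentration, w.h.p.\ all these entries, divided by $\sqrt p$, differ from $A$ and $B$ respectively by at most
\[
C\Big(\sqrt{\beta\omega}\,\frac\ell k+\frac\ell p+\sqrt{\frac{\log p}p}\Big)=o(\omega^2).
\]
The norm of a bidiagonal matrix is at most twice its largest entry in absolute value. The bidiagonal matrix with constant entries $A,B$ has squared singular values $A^2+B^2+2AB\cos\frac{j\pi}{\ell+1}$, $1\le j\le\ell$. Its $d$th singular value is thus $A+B-O(d^2/\ell^2)=\phi(\omega)-o(\omega^2)$. Since compression does not increase singular values, \eqref{eq:sd} follows.

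\subsection{Proof of (ii)}
Fix $\varepsilon\in(0,1)$. Apply Lemma \ref{lem:slepian} with $J=\{r\in[0,1]:|r-\omega|\ge\varepsilon\omega\}$ and $t=\varepsilon^2\omega^2/20$. By \eqref{eq:concave} and \eqref{eq:sd}, w.h.p.\ every unit vector with $\|\bP\bu\|^2\in J$ has $\|\bX^T\bu\|<\sigma_d(\bX)$. No such vector lies in the span of the $d$ leading eigenvectors, which proves (ii).

\subsection{Proof of (i)}
The event $\mathcal E=\{\sigma_1(\bX)>\sqrt p\,(\phi(\omega)-\varepsilon^2\omega^2/20)\}$ belongs to $\cT$ and holds w.h.p. For $y\ge\varepsilon\omega$, Lemma \ref{lem:slepian} with $J=[\omega+y,1]$ and $t=y^2/20$ gives
\[
\Prob\big(\mathcal E,\ \|\bP\bv_1\|^2\ge\omega+y\big)\le6e^{-c_0py^4}
\]
for a constant $c_0>0$. Let $\tau=\frac12c_0p\varepsilon^3\omega^3$, so that $c_0py^4\ge2\tau y$ in this range. By Lemma \ref{lem:best}, every $\cT$-measurable unit vector $\bu$ satisfies
\[
\E\big[\mathbf 1_{\mathcal E}\,e^{\tau(\|\bP\bu\|^2-(1+\varepsilon)\omega)}\big]
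\le\E\big[\mathbf 1_{\mathcal E}\,e^{\tau(\|\bP\bv_1\|^2-(1+\varepsilon)\omega)}\big]
\le1+6\int_{\varepsilon\omega}^\infty\tau e^{-\tau y}dy\le7 .
\]
Therefore $\Prob(\mathcal E,\ \|\bP\bu\|^2\ge(1+2\varepsilon)\omega)\le7e^{-\tau\varepsilon\omega}$. Apply this to $\bu=\bW\ba$, where $\ba$ ranges over an $\varepsilon$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\varepsilon)^d$ points. Since $\tau\omega\asymp p\omega^4\gg d$, a union bound shows that w.h.p.\ $\|\bP\bW\|^2\le(1-\varepsilon)^{-2}(1+2\varepsilon)\omega$. As $\varepsilon$ is arbitrary, (i) follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:crit}}\label{app:crit}
We may assume that $d\omega^2=O(1)$, and that $\delta/\eta$ is either bounded below or tends to $-\infty$. Two observations serve in both cases. By Lemma \ref{lem:gauss}(a),
\begin{equation}\label{eq:cont}
e_d\big((1+o(1))\theta\omega\big)=e_d(\theta\omega)+o(1).
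\end{equation}
Also, since $\|\bA\|_F^2\le\|\bA\|\tr\bA$ for $\bA\succeq0$,
\begin{equation}\label{eq:small}
\bA\succeq0,\quad\|\bA\|=O_P(\omega),\quad\tr\bA=o_P(d\omega)\quad\Longrightarrow\quad\|\bA\|_F=o_P(1).
\end{equation}

\subsection{The case where $\delta/\eta$ is bounded below}
We have $k\omega^3\asymp(k^2/p)(\omega/\eta)^3$. This tends to infinity by the hypothesis of the theorem and Proposition \ref{prop:omega}. So $d\ll k\omega$, and Proposition \ref{prop:overlap} applies.

For the lower bound, reveal $\bP_0$ and $\bP_1$ after $\bW$ has been chosen. The error of the rule is at least $\E\,\cB(\theta\bW^T\bP_0\bW,\theta\bW^T\bP_1\bW)$. By Proposition \ref{prop:overlap}(i), Lemma \ref{lem:gauss}(c) and \eqref{eq:cont}, this is at least $e_d(\theta\omega)-o(1)$.

For the upper bound, suppose first that $\delta_\infty=0$, so that $\omega\to0$. Let $\bW$ consist of the $d$ leading eigenvectors of $\widehat\bSig_0$. Proposition \ref{prop:overlap}(ii) gives $\|\bW^T\bP_0\bW-\omega\bI\|_F=o_P(1)$. By independence, $\E\tr\bW^T\bP_1\bW=d\beta\ll d\omega$. Proposition \ref{prop:overlap}(i) and \eqref{eq:small} then give $\|\bW^T\bP_1\bW\|_F=o_P(1)$. By Lemma \ref{lem:gauss}(a,b), the Bayes test between $\cN(\mathbf 0,(1+\theta\omega)\bI_d)$ and $\cN(\mathbf 0,\bI_d)$, applied to $\bW^T\bx$, has error
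\begin{equation}\label{eq:final}
\Phi\big(-\theta\omega\sqrt{d/8}\big)+o(1)=e_d(\theta\omega)+o(1).
\end{equation}

If $\delta_\infty>0$, then $d$ is bounded. Let $j$ attain the minimum in \eqref{eq:ed} for $a=\theta\omega$. Let $\bW_0$ and $\bW_1$ hold the $j$ and $d-j$ leading eigenvectors of $\widehat\bSig_0$ and $\widehat\bSig_1$. Each spans a uniformly distributed subspace independent of the other class, so $\bW_0^T\bW_1$ and $\bP_{1-i}\bW_i$ tend to zero in norm, in probability. Let $\bW$ be the orthonormalization of $[\bW_0,\bW_1]$. By Proposition \ref{prop:overlap}(ii), the matrices $\theta\bW^T\bP_i\bW$ are within $o_P(1)$ of the minimizing pair in \eqref{eq:ed}. The Bayes test for that pair has error $e_d(\theta\omega)+o(1)$.

\subsection{The case $\delta/\eta\to-\infty$}
Here $\delta\to0$, $\beta\ll\omega\to0$, and Lemma \ref{lem:predict} applies. For the lower bound, reveal $\mathcal G$ after $\bW$ has been chosen. W.h.p.\ we have $0\preceq\beta\bM_i'\preceq(1+o(1))\theta\omega\bI$. Lemma \ref{lem:predict}(b), Lemma \ref{lem:gauss}(c) and \eqref{eq:cont} show that every rule has error at least $e_d(\theta\omega)-o(1)$.

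For the upper bound, note that $k\ll p|\delta|^3$ and $d=O(p^2\delta^4/k^2)=O(p\delta^4)$. We can thus choose $N$ with $k+d\ll N\ll p|\delta|^3$. Let $\bW$ be a uniformly random orthonormal $d$-frame in the span of the $N$ leading eigenvectors of $\bS_0$. By (F1) and \eqref{eq:top}, the corresponding eigenvalues are $\lambda_++o_P(\delta^2)$. Hence $\|\beta\bW^T\bM_0\bW-\theta\omega\bI\|=o_P(\omega)$.

Averaging over the frame and using Lemma \ref{lem:predict}(a) gives
\[
\beta\tr\bW^T(\bM_0-\bM_0')\bW=O_P(dk\omega/N)=o_P(d\omega).
\]
The span of $\bW$ is uniformly distributed and independent of $\bM_1'$, so
\[
\beta\tr\bW^T\bM_1'\bW=O_P(d\beta)=o_P(d\omega).
\]
By \eqref{eq:small} and Lemma \ref{lem:predict}(b), the two conditional laws of $\bW^T\bx$ are within $o_P(1)$ of $\cN(\mathbf 0,(1+\theta\omega)\bI_d)$ and $\cN(\mathbf 0,\bI_d)$. The Bayes test between these two laws again has the error \eqref{eq:final}. \hfill$\square$

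\end{document}
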